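\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mi}{\mathbb{I}}
\newcommand{\miin}{\widehat{\mathbb{I}}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Sizing Softmax with Cross-Entropy:\\
When Is a Neural Network Classifier\\ a Mutual Information Estimator?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest training cross-entropy of a softmax classifier yields an estimate of the mutual information between inputs and labels. Qin, Kim and Gedeon showed that some network with a compact parameter set makes this estimate accurate. We determine which networks do, among those with one hidden ReLU layer. Take $n$ samples in dimension $d\ge2$, and let the width $k$ and the weight norm $A$ grow with $n$. If $k\log(1+\min\{A^{2d/(d+3)}/k,\,n\})=o(n)$, the estimate is strongly consistent for every distribution. Otherwise it is inconsistent for every distribution with an input density and noisy labels. We also find what the estimate converges to at critical size. For $k\sim\lambda n/\log n$, $A=n^{\alpha+o(1)}$ and a slowly growing bound on the logits, it exceeds the mutual information by exactly $\frac{\lambda}{3}\min\{d-1,(2d\alpha-d-3)_+/3\}$ nats, until it reaches the label entropy.
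\end{abstract}

\section{Introduction}

Most neural network classifiers are trained by minimising the cross-entropy of a softmax output. Qin, Kim and Gedeon~\cite{qin} read this objective as a variational bound on mutual information. Their main theorem says that, once softmax is corrected for the label frequencies, the optimised objective is a strongly consistent estimator. As in the analysis of the mutual information neural estimator~\cite{mine}, this means that for each distribution and each tolerance, some network family with compact parameter set is eventually accurate. The proof assumes compactly supported inputs and bounded pointwise mutual information.

Such a theorem does not say how large the network may be, and a network that is too large reports memorised label noise as information. Later work gives sufficient conditions. Sreekumar and Goldfeld~\cite{sg} prove consistency of shallow neural estimators with bounded or slowly growing norms, and optimal rates under smoothness assumptions. Classical arguments allow width $o(n/\log n)$~\cite{fl}, or any width together with norm $o(\sqrt n)$~\cite{bach}. In the other direction, a few redundant neurons can raise the log-likelihood by order $\log n$~\cite{fukumizu}; see also~\cite{hagiwara}. These results neither locate the boundary of consistency nor identify the limit beyond it.

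In this work, we answer both questions for ReLU networks with one hidden layer. Our contributions are the following:
\begin{itemize}
\item We give a necessary and sufficient condition on width and norm for consistency, with no logarithmic gap. It covers networks wider than the sample as well as unconstrained weights. Sufficiency needs no assumption on the distribution. Necessity holds for each distribution with an input density and noisy labels.
\item We compute the almost sure limit of the estimator at critical width, for every polynomial norm, when the logits are bounded. The bias depends on the distribution only through the level at which it saturates. Without the bound on the logits, we determine the bias within a factor of three.
\end{itemize}

\section{Preliminaries}

This section fixes the network classes and recalls the estimator.

\subsection{Notation}

The dimension $d\ge2$ and the number of classes $M\ge2$ are fixed. The training data $(X_i,Y_i)_{i\le n}$ are independent copies of $(X,Y)\in\R^d\times\{1,\dots,M\}$. We discard labels of probability zero and write $\eta_y(x)=P(Y=y\mid X=x)$. Logarithms are natural, $H$ is entropy and $|\cdot|$ is the Euclidean norm.

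Put $z=(x,1)\in\R^{d+1}$. The class $\F(k,A)$ consists of the networks
\begin{equation}
f(x)=a_0+\sum_{j=1}^k a_j\,(h_j\cdot z)_+,\qquad a_j\in\R^M,\quad |h_j|=1,\quad \sum_{j=0}^k|a_j|\le A .
\end{equation}
We call $\sum_j|a_j|$ the norm. Apart from the output bias, it is the quantity that weight decay penalises once each neuron is optimally rescaled. The parameter set is compact when $A<\infty$, and we also allow $A=\infty$. Given an input domain $\Omega$, the class $\F(k,A,B)$ consists of those $f\in\F(k,A)$ with $\sup_\Omega|f|\le B$.

\subsection{Variational Estimate of Mutual Information}

Let $\sigma(v)_y=e^{v_y}/\sum_{y'}e^{v_{y'}}$ be softmax and let $\hat p$ be the vector of label frequencies. The probability-corrected softmax (PC-softmax) of~\cite{qin} weights the denominator by $\hat p$. Optimising the resulting cross-entropy over a class $\F$ gives
\begin{equation}
\miin(\F)=\sup_{f\in\F}\frac1n\sum_{i=1}^n\log\frac{\exp f(X_i)_{Y_i}}{\sum_y\hat p_y\exp f(X_i)_y}.
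\end{equation}
This is an empirical Barber--Agakov bound~\cite{ba} on $\mi(X;Y)=H(Y)-H(Y\mid X)$. For our classes it lies in $[0,H(\hat p)]$.

\section{When NN Classifiers Are MI Estimators}

We state the two theorems here and outline why they hold. The complete proofs are in the supplementary materials.

\subsection{Softmax below Capacity}

For sequences $k=k_n$ and $A=A_n$, define the capacity
\begin{equation}
\mathcal C_n=k\log\Big(1+\min\Big\{\frac Kk,\;n\Big\}\Big),\qquad K=A^{2d/(d+3)} .
\end{equation}

\begin{thm}\label{thm:iff}
Let $k\to\infty$ and $A\to\infty$.
\begin{enumerate}
\item[(i)] If $\mathcal C_n/n\to0$, then $\miin(\F(k,A))\to\mi(X;Y)$ almost surely, for every distribution of $(X,Y)$.
\item[(ii)] If $\mathcal C_n/n\not\to0$, then $\limsup_n\E\,\miin(\F(k,A))>\mi(X;Y)$ whenever $X$ has a density and $H(Y\mid X)>0$. In particular, the estimator is then not consistent in probability.
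\end{enumerate}
\end{thm}

Part (i) contains the consistency theorem of~\cite{qin}, without its assumptions and with one sequence of networks for all distributions. Part (ii) shows that no weaker growth condition will do. Table~\ref{tab} spells out the criterion.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Width & Norms $A\to\infty$ that give consistency\\
\midrule
$k=o(n/\log n)$ & all, including $A=\infty$\\
$k\sim n/t_n$, with $t_n\to\infty$ and $t_n=O(\log n)$ & $A\le n^{1/2+3/(2d)}\,e^{o(t_n)}$\\
$\liminf k/n>0$ & $A=o(n^{1/2+3/(2d)})$\\
\bottomrule
\end{tabular}
\caption{The condition $\mathcal C_n=o(n)$ in three regimes.}\label{tab}
\end{table}

The exponent $\frac12+\frac3{2d}$ is known from the approximation of zonoids~\cite{matz,bach} and from the metric entropy of norm balls of networks, found by Siegel and Xu~\cite{sx}. Our proof of (i) adapts their multiscale sampling argument to finite width and an arbitrary empirical measure.

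\subsection{Softmax at Capacity}

For $\alpha>0$, put
\begin{equation}
\kappa=\kappa(\alpha)=\min\Big\{d-1,\ \frac{(2d\alpha-d-3)_+}{3}\Big\}.
\end{equation}
Thus $\kappa$ vanishes up to $\alpha=\frac12+\frac3{2d}$, then grows linearly, and equals $d-1$ from $\alpha=2$ on.

\begin{thm}\label{thm:law}
Let $X$ have a density and take values in a bounded open set $\Omega$. Suppose that
\[
\frac{k\log n}{n}\to\lambda\in(0,\infty),\qquad \frac{\log A}{\log n}\to\alpha\in(0,\infty),\qquad \log n\le B\le n^{o(1)} .
\]
Then, almost surely,
\begin{equation}\label{eq:law}
\miin(\F(k,A,B))\longrightarrow\min\Big\{\mi(X;Y)+\frac{\kappa\lambda}{3},\ H(Y)\Big\}.
\end{equation}
Almost surely, every limit point of $\miin(\F(k,A))$ lies between this value and $\min\{\mi(X;Y)+\kappa\lambda,\,H(Y)\}$.
\end{thm}

The class $\F(k,A,B)$ carries the two restrictions used in~\cite{qin}, compact parameters and bounded outputs, but lets both bounds grow. No smoothness or positivity is asked of the density or of $\eta$.

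The constant has the following origin. The norm and the sample resolve about $n^{\kappa+1}$ hyperplanes, so an unordered choice of $k$ of them carries $\kappa\log n$ nats each. Three parallel neurons form a thin tent around a hyperplane. We show that a tent can turn all of its $\kappa\log n$ nats into likelihood. Conversely, when the logits are bounded, an isolated neuron or pair must be so weak that its precise position is irrelevant. Only $k/3$ hyperplanes then need to be located precisely.

\section{Impact of Network Size on Classification}

The two theorems also describe how classifiers fit noise. Let the labels be uniform and independent of the inputs, so that the true mutual information is zero. In the setting of Theorem~\ref{thm:law}, the smallest training cross-entropy over $\F(k,A,B)$ tends to $(\log M-\kappa\lambda/3)_+$. For $\alpha\ge2$, it therefore vanishes exactly from the width
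\[
k\sim\frac{3\log M}{d-1}\cdot\frac{n}{\log n}
\]
onwards. A misclassified point costs at least $\log2$, so such a network fits all but $o(n)$ random labels with $o(n)$ parameters. For comparison, the slab constructions of~\cite{baum,bubeck} fit every label, with order $n/d$ neurons.

\section{Conclusion}

We have characterised the widths and norms for which a shallow softmax classifier estimates mutual information, and computed its bias at critical width. The results concern the global optimum of the training objective. It remains open whether \eqref{eq:law} holds without a bound on the logits, and what replaces it for deeper networks.

A factor $k\log k$ is known in the VC dimension of shallow networks for $d\ge4$~\cite{cmk,dhp}. That result concerns specially chosen points and unspecified constants, whereas ours concerns samples from any given density. Several of our tools are borrowed. Likelihood ratios are bounded through Shtarkov sums~\cite{shtarkov}, as was done for logistic regression in~\cite{cpz}. Our test functions are variants of ridgelets~\cite{candes}. The lower bound treats a random network as a superposition code, with successive decoding and power allocation in the spirit of~\cite{jb}. It then uses the principle that the output of a capacity-achieving code is close to a product distribution~\cite{hv}.

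\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Materials}\end{center}

\section{Proofs}

We prove three lemmas that limit overfitting and one that produces it, and then combine them. Constants $C$ may change from line to line. They may depend on the distribution and on fixed tolerances, but not on $n$ or on the network under discussion.

\subsection{Conventions and Cited Results}

Write $\mathsf H=H(Y\mid X)$ and
\[
\mathcal L(v,y)=-\log\sigma(v)_y,\qquad L_n(f)=\frac1n\sum_{i}\mathcal L(f(X_i),Y_i),\qquad \Delta_n(\F)=\mathsf H-\inf_{f\in\F}L_n(f).
\]
The loss is convex and $2$-Lipschitz in $v$. Its gradient is $\sigma(v)-\mathbf e_y$, where $\mathbf e_y$ is a coordinate vector, and its Hessian is at most the identity. Also $0\le\mathcal L(v,y)\le\log M+2|v|$.

Once every label has appeared, $\miin(\F)=H(\hat p)-\inf_{f\in\F}L_n(f+\log\hat p)$. Almost surely $H(\hat p)\to H(Y)$ and $|\log\hat p|\le C$ eventually. Hence $\miin-\mi(X;Y)$ lies, up to $o(1)$, between the values of $\Delta_n$ for the bounds $(A-C,B-C)$ and $(A+C,B+C)$. These shifts affect none of the arguments below, and $\miin$ and $\Delta_n$ are bounded. It therefore suffices to study $\Delta_n$.

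The \emph{gate} of $h\in\R^{d+1}$ is $\one_h(z)=\one\{h\cdot z>0\}$. A set $\mathcal G$ of gates defines the linear space
\[
V(\mathcal G)=\Big\{z\mapsto W_0z+\sum_{\one_g\in\mathcal G}\one_g(z)\,W_gz\ :\ W_0,W_g\in\R^{M\times(d+1)}\Big\},
\]
of dimension at most $C(|\mathcal G|+1)$. We use the following known facts.
\begin{enumerate}
\item[(F1)] An $N$-element set has at most $(e(1+N/r))^r$ subsets of size at most $r$. For $N\ge D$, any $N$ hyperplanes cut a space of dimension at most $D$ into at most $(eN/D)^D$ open cells. Gates have at most $CN^d$ different restrictions to $N\ge1$ points.
\item[(F2)] For every probability measure on $\R^{d+1}$ and $0<u\le1$, there is a set of at most $C_du^{-d}$ unit vectors such that the gate of any unit vector differs from the gate of one of them on a set of measure at most $u$. This is Haussler's packing lemma~\cite{haussler} for shatter function $O(N^d)$; see~\cite[Chapter 5]{matb}. The version for finite sets extends to measures by sampling.
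\item[(F3)] For vectors $e_j$ in a Hilbert space and an integer $N\ge1$, some linear combination of at most $N$ of them is within $N^{-1/2}\sum_j\|e_j\|$ of the finite sum $\sum_je_j$ (Maurey~\cite{pisier}).
\item[(F4)] Bounded networks are dense in $L^1(P_X;\R^M)$. This is Hornik's theorem~\cite{hornik} for the bounded activation $t_+-(t-1)_+$.
\item[(F5)] A law $Q$ and a product law $P$ on $\{1,\dots,M\}^n$ have a coupling in which the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(Q\|P)/(2n)}$ (Marton~\cite{marton}).
\end{enumerate}
The bounded function $\log((1-\delta)\eta+\delta/M)$ has expected loss at most $\mathsf H-\log(1-\delta)$. By (F4), fixed bounded networks have expected loss arbitrarily close to $\mathsf H$. The strong law of large numbers then gives, for all the classes we consider,
\begin{equation}\label{eq:easy}
\liminf_n\Delta_n\ge0\quad\text{almost surely.}
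\end{equation}

\subsection{Upper Bounds}

For $J\subset\{1,\dots,n\}$, put $\|f\|_J^2=\frac1n\sum_{i\in J}|f(X_i)|^2$. We write $z_i=(X_i,1)$.

\begin{lem}\label{lem:lik}
Condition on the inputs. Let $\mathcal V$ be a finite family of linear subspaces of $(\R^M)^J$ of dimension at most $D$, where $1\le D\le n$. Suppose each $f\in\F$ is within $\varepsilon$ of one of them in $\|\cdot\|_J$. Then, with probability at least $1-n^{-2}$,
\[
-\frac1n\sum_i\log\eta_{Y_i}(X_i)-\inf_\F L_n\le2\varepsilon+\frac{\log|\mathcal V|+D\log(enM^2/D)+(n-|J|)\log M+2\log n}{n}.
\]
\end{lem}

\begin{proof}
Let $\zeta_{iy}$ be independent standard Gumbel variables. For $g\in V\in\mathcal V$ and a labelling $(y_i)_{i\in J}$, the product $\prod_{i\in J}\sigma(g_i)_{y_i}$ is the probability that, for every $i\in J$, the label $y_i$ is the unique maximiser of $g_{iy}+\zeta_{iy}$. Hence
\[
\sum_{(y_i)_{i\in J}}\ \sup_{g\in V}\prod_{i\in J}\sigma(g_i)_{y_i}
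\]
is at most the expected number of labellings that arise in this way from some $g\in V$. For fixed $\zeta$, each such labelling arises on an open subset of $V$. The labelling is constant on each cell cut out by the at most $nM^2$ equations $g_{iy}+\zeta_{iy}=g_{iy'}+\zeta_{iy'}$. By (F1), the sum is at most $(enM^2/D)^D$. It follows that
\[
\E\,\frac{\sup_{g\in\bigcup\mathcal V}\prod_{i\in J}\sigma(g_i)_{Y_i}}{\prod_{i\le n}\eta_{Y_i}(X_i)}\le|\mathcal V|\,M^{n-|J|}(enM^2/D)^D .
\]
Apply Markov's inequality, and use that the loss is nonnegative and $2$-Lipschitz.
\end{proof}

The first term on the left tends to $\mathsf H$ almost surely, and the term containing $D$ vanishes in the limit when $D=o(n)$. With the Borel--Cantelli lemma, Lemma~\ref{lem:lik} therefore bounds $\limsup\Delta_n$.

\begin{lem}\label{lem:below}
If $k,A\to\infty$ and $\mathcal C_n=o(n)$, then $\limsup\Delta_n(\F(k,A))\le0$ almost surely.
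\end{lem}

\begin{proof}
For those $n$ with $K/k\ge n$ we have $k\log n=o(n)$. On the sample, each network lies in the space of its own $k$ gates. There are at most $(Cn^d)^k=e^{o(n)}$ such spaces, and Lemma~\ref{lem:lik} applies.

For the other $n$, put $k'=\min(k,K)$, so that $k'(1+\log(K/k'))\le C\mathcal C_n$. Fix $R>0$ and $\varepsilon\in(0,1)$, and let $J=\{i:|X_i|\le R\}$. Define $u_0\le1$ by $A^2u_0^3=\varepsilon^2k'$, and set $u_l=2^{-l}u_0$. Apply (F2) to the average of the empirical law of the $z_i$ and the uniform law on the sphere. Under the uniform law, the gates of unit vectors $h,g$ differ with probability at least $|h-g|/\pi$. We obtain sets $\mathcal N_l$ with
\[
|\mathcal N_l|\le Cu_l^{-d}=C_\varepsilon2^{ld}\,k'(K/k')^{(d+3)/3}
\]
and the following property. Each unit vector $h$ is within $u_l$ of some $g\in\mathcal N_l$ whose gate differs from $\one_h$ on at most $nu_l$ sample points. Where the two gates differ, $|h\cdot z|\le u_l|z|$. So
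\[
\|(h\cdot z)(\one_h-\one_g)\|_J\le(R+1)u_l^{3/2}.
\]

Given $f\in\F(k,A)$, form $f_l$ by replacing each $(h_j\cdot z)_+$ with $(h_j\cdot z)\one_g$ for the corresponding $g\in\mathcal N_l$. For $L=\lceil\log_2k'\rceil$ we have $\|f-f_L\|_J\le(R+1)\varepsilon$. For $l<L$, the difference $f_{l+1}-f_l$ is a sum of $k$ terms whose norms total at most $2(R+1)Au_l^{3/2}$. By (F3), a combination of $\lceil2^{-l}k'\rceil$ of these terms approximates it within $2(R+1)\varepsilon2^{-l}$.

Thus $f$ is within $5(R+1)\varepsilon$ of a space $V(\mathcal G)$. The set $\mathcal G$ consists of at most $\min(k,|\mathcal N_0|)\le C_\varepsilon k'$ gates from $\mathcal N_0$ and, for each $l<L$, at most $2^{1-l}k'$ gates from each of $\mathcal N_l$ and $\mathcal N_{l+1}$. The dimension is $O(k')=o(n)$. By (F1), the logarithm of the number of possible sets $\mathcal G$ is at most
\[
C_\varepsilon\sum_{l\ge0}2^{-l}k'\big(1+l+\log(K/k')\big)=o(n).
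\]
Lemma~\ref{lem:lik} gives $\limsup\Delta_n\le10(R+1)\varepsilon+P(|X|>R)\log M$. Let $\varepsilon\to0$ and then $R\to\infty$.
\end{proof}

\begin{lem}\label{lem:third}
Under the hypotheses of Theorem~\ref{thm:law}, almost surely
\[
\limsup\Delta_n(\F(k,A,B))\le\kappa\lambda/3,\qquad\limsup\Delta_n(\F(k,A))\le\kappa\lambda .
\]
\end{lem}

\begin{proof}
Fix $\varepsilon\in(0,1/4)$ and put
\[
\tau=n^{-\varepsilon},\qquad\beta=\min\{1-\varepsilon,\ (\kappa+1)/d+\varepsilon\},\qquad w=n^{-\beta}.
\]
Choose a compact set $\Omega_0\subset\Omega$ of probability at least $1-\varepsilon$ on which the density is bounded. Let $J=\{i:X_i\in\Omega_0\}$. Almost surely, for large $n$, we have $n-|J|\le2\varepsilon n$ and
\begin{equation}\label{eq:slab}
\#\{i\in J:|h\cdot z_i|\le u\}\le Cnu\qquad\text{for all unit $h$ and all }u\ge n^{\varepsilon-1}.
\end{equation}
Indeed, each such slab meets $\Omega_0$ in a set of probability at most $Cu$. Chernoff's bound, with a union bound over dyadic $u$ and a $1/n$-net of vectors $h$, gives \eqref{eq:slab}. Now let $f\in\F(k,A,B)$.

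\medskip\noindent\textbf{Step 1: grouping the neurons.}
Use the projective distance $\rho(h,h')=\min|h\pm h'|$. Let $r(h)$ be the third smallest of the numbers $\rho(h,h_j)$, $j\le k$. The function $r$ is $1$-Lipschitz. Call $j\ne j'$ partners if
\[
\rho(h_j,h_{j'})<\tau^2\min\{r(h_j),r(h_{j'})\}.
\]
A neuron has at most one partner, so the neurons split into groups $G$ of size one or two. Pick a leader $h_G$ in each group. Reversing the sign of a hidden vector changes $f$ by an affine function. We carry such a function along, and so may assume that partners satisfy $\rho(h_j,h_{j'})=|h_j-h_{j'}|$.

Set $s_G=r(h_G)$ for a pair and $s_G=\tau^2r(h_G)/2$ for a singleton. Put $v_G=\tau s_G$ and $u_G=\tau^2s_G$. Then
\begin{equation}\label{eq:sep}
|h_j-h_G|\le u_G\quad(j\in G),\qquad\rho(h_j,h_G)\ge s_G\quad(j\notin G).
\end{equation}
For a singleton, the second inequality follows from $\rho(h_j,h_G)\ge\tau^2(r(h_G)-\rho(h_j,h_G))$. Call $G$ \emph{isolated} if $u_G\ge w$.

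\medskip\noindent\textbf{Step 2: isolated groups are weak.}
In this step we treat one output coordinate, so the $a_j$ are scalars. For an isolated group, put
\[
F_G(z)=\sum_{j\in G}a_j(h_j\cdot z)_+,\qquad p_G=\sum_{j\in G}a_jh_j=p^\parallel h_G+p^\perp,\qquad m_G=|p^\perp|+v_G|p^\parallel|,
\]
where $p^\perp$ is orthogonal to $h_G$. For bounded $z$ and any unit vector $g$ with $|g-h_G|\le u_G$,
\begin{equation}\label{eq:freeze}
|F_G(z)-(p_G\cdot z)\one_g(z)|\le Cm_G\,\one\{|h_G\cdot z|\le Cu_G\}.
\end{equation}
To see this, first take $g=h_G$. The difference vanishes for a singleton. For a pair it equals $a_j(h_j\cdot z)(\one_{h_j}-\one_{h_G})$, where $j$ is the partner of the leader. This is nonzero only if $(h_j\cdot z)(h_G\cdot z)\le0$. In that case $|h_G\cdot z|\le u_G|z|$, and $|a_j\,h_j\cdot z|\le|p^\perp\cdot z|$ because $p^\perp=a_j(h_j-(h_j\cdot h_G)h_G)$ with $h_j\cdot h_G>0$. Passing from $\one_{h_G}$ to $\one_g$ changes the difference only on the same slab, where $|p_G\cdot z|\le Cm_G$. This proves \eqref{eq:freeze}.

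Extend $f$ homogeneously by $F(t(x,1))=tf(x)$. Then $F$ is a linear function plus $\sum_ja_j(h_j\cdot z)_+$. We have $|F|\le2B$ on the bounded open set $U=\{t(x,1):x\in\Omega,\ \frac12<t<2\}$. Fix $\varrho>0$ such that $U$ contains the $5\varrho$-neighbourhood of $Z=\Omega_0\times\{1\}$. Call an isolated group \emph{visible} if the hyperplane $h_G^\perp$ passes within $\varrho$ of $Z$. For the other isolated groups, the right side of \eqref{eq:freeze} vanishes on $Z$ once $n$ is large. We claim that
\begin{equation}\label{eq:energy}
\mathcal E:=\sum_{G\text{ visible}}m_G^2v_G\le CB^2 .
\end{equation}

Fix an integer $Q\ge2$ with $A^2\tau^Q\le1$ for large $n$. For a visible $G$, choose $y_G\in h_G^\perp$ within $2\varrho$ of $Z$ such that $|p^\perp\cdot y_G|\ge\varrho|p^\perp|$. Choose a function $\psi_G$ supported in $[-1,1]$ and orthogonal to the polynomials of degree less than $Q$, with
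\[
\int_0^1\psi_G(t)\,dt=\operatorname{sign}(p^\perp\cdot y_G),\qquad\int_0^1t\,\psi_G(t)\,dt=\operatorname{sign}(p^\parallel).
\]
This can be done with $|\psi_G|\le C$, since these polynomials, $\one\{t>0\}$ and $t_+$ are linearly independent. Let $\Pi_G$ be the orthogonal projection onto $h_G^\perp$, and let $\chi\ge0$ be a fixed smooth radial bump of radius $\varrho$. The function
\[
T_G(z)=\chi(\Pi_Gz-y_G)\,\psi_G(h_G\cdot z/v_G)
\]
is supported in $U$, is orthogonal to linear functions, and has $\int T_G^2\le Cv_G$. Direct integration gives $\int T_G\,(p_G\cdot z)\one_{h_G}\ge2c_0m_Gv_G$ for a constant $c_0>0$. By \eqref{eq:freeze}, replacing $(p_G\cdot z)\one_{h_G}$ with $F_G$ costs at most $C\tau m_Gv_G$. So $\int T_GF_G\ge c_0m_Gv_G$ for large $n$.

Next, let $h'$ be a unit vector with $\rho(h',h_G)\ge s_G$. There is a vector $e$ with $h_G\cdot e=1$, $h'\cdot e=0$ and $|e|\le\sqrt2/s_G$. Integrate in the coordinates $z=y+te$, $y\in h_G^\perp$, which have Jacobian one. On the support of $T_G$ we have $|t|\le v_G$ and $y$ is bounded. A function of $h'\cdot z$ does not depend on $t$. The bump factors of $T_G$ and of any $T_{G'}$, and their product, have $Q$th derivative $O(s_G^{-Q})$ in $t$. Taylor's formula and the vanishing moments of $\psi_G$, together with \eqref{eq:sep}, give
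\[
\Big|\int T_G\,(h_j\cdot z)_+\Big|\le C\tau^Q\quad(j\notin G),\qquad\Big|\int T_GT_{G'}\Big|\le C\tau^Q\quad(G'\ne G).
\]
Since $\sum_Gm_G\le CA$, the function $T=\sum_{G\text{ visible}}m_GT_G$ satisfies $\int TF\ge c_0\mathcal E-C$ and $\int T^2\le C(\mathcal E+1)$. The Cauchy--Schwarz inequality on $U$ gives $c_0\mathcal E-C\le CB\sqrt{\mathcal E+1}$, which proves \eqref{eq:energy}.

\medskip\noindent\textbf{Step 3: rounding the gates.}
For every dyadic $u$, fix a maximal $u$-separated subset of the sphere. To round a vector with tolerance $t$ means to replace it by a nearest point of the set that belongs to the largest dyadic $u\le t$.

For an isolated group, round $h_G$ to $g$ with tolerance $u_G$, and replace $F_G$ by $(p_G\cdot z)\one_g$ in every output coordinate. By \eqref{eq:slab}, \eqref{eq:freeze} and \eqref{eq:energy}, the errors $e_G$ satisfy $\sum_G\|e_G\|_J^2\le C\tau B^2$. Hence $\sum_G\|e_G\|_J\le CB\sqrt{k\tau}$.

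Round each remaining $h_j$ to a vector $g$ with tolerance $w$. There are two cases.
\begin{itemize}
\item If $\beta<1-\varepsilon$, then $3\beta\ge2\alpha-1+3\varepsilon$. Replace $(h_j\cdot z)_+$ by $(h_j\cdot z)\one_g$. By \eqref{eq:slab}, the norms of these errors total at most $CAw^{3/2}\le C\sqrt{k\tau}$.
\item If $\beta=1-\varepsilon$, keep the neuron. Its gate agrees with $\one_g$ on $J$ outside a slab determined by $g$, which holds at most $Cn^\varepsilon$ points. Given $g$, there are at most $Cn^{d\varepsilon}$ possibilities for this gate on $J$.
\end{itemize}
Apply (F3) to all the errors, with $N=\lceil k\sqrt\tau\rceil$. Their sum is within $CB\tau^{1/4}=o(1)$ of a combination of $N$ of them. So $f$ is within $o(1)$ of $V(\mathcal G)$, where $\mathcal G$ consists of the at most $k$ gates just described and the original gates of at most $2N$ neurons. The latter can be chosen in $(Cn^d)^{2N}=e^{o(n)}$ ways.

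\medskip\noindent\textbf{Step 4: counting.}
Put $R_j=\max\{r(h_j),w\}$. Go through the closed $\rho$-balls with centre $h_j$ and radius $R_j$ in order of increasing radius. Select a ball if it is disjoint from those already selected. Each ball contains three neurons, so at most $k/3$ are selected. Move the selected centres to a fixed $w$-net of size $Cw^{-d}$. Every $h_j$ is within $\rho$-distance $3R_j$ of a moved centre.

Whenever Step 3 rounds $h_j$, the tolerance is at least $\tau^4R_j/4$. For the leader of an isolated group, this holds because $u_G\ge\max\{w,\tau^4r(h_G)/2\}$. For a member of another group, it holds because $w>u_G\ge\tau^4r(h_G)/2$ and $r(h_j)\le2r(h_G)$. Thus a vector rounded at dyadic scale $u$ lies within $\rho$-distance $25\tau^{-4}u$ of a moved centre. There are $O(\log n)$ scales. So the moved centres determine a list of at most $Ck\tau^{-4d}\log n$ vectors that contains all the rounded ones.

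By (F1), the logarithm of the number of possible spaces is at most
\[
\frac k3\log\frac{Cw^{-d}}{k}+k\log(C\tau^{-4d}\log n)+k\log(Cn^{d\varepsilon})+o(n)\le n\lambda\Big(\frac\kappa3+6d\varepsilon\Big)+o(n).
\]
Their dimension is $O(k)=o(n)$. Apply Lemma~\ref{lem:lik} and let $\varepsilon\to0$ to get the first claim.

For $\F(k,A)$, skip Steps 1 and 2 and round every neuron with tolerance $w$ as in Step 3. The count becomes $k\log(Cw^{-d}/k)+k\log(Cn^{d\varepsilon})+o(n)\le n\lambda(\kappa+2d\varepsilon)+o(n)$, which gives the second claim.
\end{proof}

\subsection{Lower Bound}

The next lemma gains $\nu$ nats of likelihood from every three neurons. Its proof draws a random network first and generates labels from it. It then shows that these labels can be coupled with a true sample so that few of them differ.

\begin{lem}\label{lem:code}
Let $X$ have a density, let $0<\Gamma<\mathsf H$ and let $0<\varepsilon<1/2$. There are constants $\nu_0\ge1$ and $C$, and a bounded network $f_0$, with the following property. Suppose $\nu=\nu_n$ satisfies $\nu_0\le\nu\le(d-1-\varepsilon)\log n$ for large $n$, and put $m=n/\nu$. Then a random function $S=Z_1+\dots+Z_\ell$ can be defined jointly with the sample so that:
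\begin{enumerate}
\item[(a)] The $Z_j$ are symmetric, independent, and jointly independent of $(X_1,\dots,X_n)$. Each is zero or a network with three neurons. They are uniformly bounded by a deterministic $o(1)$, and $\E|S(x)|^2\le C$ for all $x$.
\item[(b)] With probability tending to one, at most $(\Gamma+\varepsilon)m$ of them are nonzero. Their norms always total at most $Cm^{(d+3)/(2d)}e^{3\nu/(2d)}$.
\item[(c)] $\limsup_n\E L_n(f_0+S)\le\mathsf H-\Gamma+\varepsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
We choose a small $\delta$, then a small $\gamma$, then a large $\nu_0$. Constants written $C_1$ may depend on $\delta$ but not on $\gamma$. No constant depends on $\nu$.

\medskip\noindent\textbf{Step 1: a Gaussian model of the labels.}
Let $W_t$ be standard Brownian motion in $\R^M$. For $T\ge0$ and a positive probability vector $\pi$, the function
\[
v\mapsto\E\log\sum_ye^{v_y+W_{T,y}}-\pi\cdot v
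\]
is strictly convex and coercive on $\{\sum_yv_y=0\}$. Its minimiser $v=v(T,\pi)$ is continuous in $(T,\pi)$ and satisfies $\E\sigma(v+W_T)=\pi$. This gives $\pi_y\le e^{v_y-v_{y'}+T}$ for all $y,y'$, so $\max_y|v_y|\le T+\log(1/\min_y\pi_y)$.

As $T\to\infty$, the gaps between the coordinates of $v+W_T$ tend to infinity in probability, uniformly in $v$. So we can fix $T_0$ with $\sup_v\E H(\sigma(v+W_{T_0}))<(\mathsf H-\Gamma)/2$.

Choose a continuous density $p$, supported in a ball $\{|x|\le R-1\}$ and within $\delta$ of the density of $X$ in $L^1$. Choose a continuous probability vector $\pi(x)$ with entries at least $\delta/M$ and $\E\|\pi(X)-\eta(X)\|_1\le3\delta$. Then $\mathsf H'=\int pH(\pi)$ tends to $\mathsf H$ as $\delta\to0$. For small $\delta$, the intermediate value theorem provides $T\in(0,T_0]$ such that $V_0(x)=v(T,\pi(x))$ satisfies
\begin{equation}\label{eq:T}
\int p(x)\,\E H(\sigma(V_0(x)+W_T))\,dx=\mathsf H'-\Gamma .
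\end{equation}

For $0\le t\le T$ and an output coordinate $c$, define
\[
q(t,v)=\E\sigma(v+W_{T-t}),\qquad\vartheta_{c,y}(t,v)=\partial_{v_c}\log q_y(t,v),\qquad\iota_c(t,x)=\E\sum_y(q_y\vartheta_{c,y}^2)(t,V_0(x)+W_t).
\]
We have $|\partial_c\sigma_y|\le\sigma_y$, and the second derivatives of $\sigma_y$ are $O(\sigma_y)$. So $|\vartheta|\le1$, and $\vartheta$ is uniformly Lipschitz in $v$. The function $\iota_c$ is continuous with values in $[0,1]$. The martingale $q(t,V_0(x)+W_t)$ runs from $\pi(x)$ to $\sigma(V_0(x)+W_T)$. It\^o's formula for its entropy turns \eqref{eq:T} into
\begin{equation}\label{eq:ito}
\Gamma=\frac12\sum_c\int_0^T\!\!\int p(x)\,\iota_c(t,x)\,dx\,dt .
\end{equation}
Let $\bar\iota_c(t,\theta,b)$ be the integral of $p\,\iota_c(t,\cdot)$ over the hyperplane $\theta\cdot x=b$, where $|\theta|=1$. It is bounded and uniformly continuous. Put $g=\max\{\bar\iota,\gamma\}$.

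\medskip\noindent\textbf{Step 2: random tents.}
Set
\[
w=(e^{-\nu}/m)^{1/d},\qquad s=(mw)^{-1/2},\qquad\varphi(t)=\sqrt{3/2}\,(1-|t|)_+ .
\]
Then $\int\varphi^2=1$. The range of $\nu$ gives $m\to\infty$, $w\to0$ and $s\to0$. Let $\ell=\lceil C_1m\rceil$ and $t_j=jT/\ell$. Draw independent marks $\xi_1,\dots,\xi_\ell$. The mark $\xi_j$ is either empty or a tuple $(\theta,b,c,\pm)$. The sign is fair, and $(\theta,b,c)$ has the sub-probability law
\[
\frac{mT}{2\ell}\,g_c(t_j,\theta,b)\,d\theta\,db,\qquad|b|\le R,\quad1\le c\le M .
\]
Here $d\theta$ is the uniform probability on the sphere of $\R^d$, and the constant in $\ell$ is chosen to make the total mass at most one. Put $Z_j=0$ for an empty mark, and otherwise
\[
Z_j(x)=\pm s\sqrt{2/g_c(t_j,\theta,b)}\ \varphi\Big(\frac{\theta\cdot x-b}{w}\Big)\,\mathbf e_c .
\]
This is a network with three neurons, of size $O(s)$ and norm $O(s/w)$. The norms total at most $Cms/w=Cm^{(d+3)/(2d)}e^{3\nu/(2d)}$. The covariance matrix of $Z_j(x)$ equals $T/\ell$ times the identity on the support of $p$, and is no larger elsewhere.

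Call a nonempty mark \emph{informative} if $\bar\iota_c(t_j,\theta,b)\ge\gamma$. By \eqref{eq:ito}, for large $n$ the expected numbers of nonempty marks and of informative marks are both within $C_1\gamma m$ of $\Gamma m$. For small $\gamma$, Chebyshev's inequality now gives (b).

Write $V_j=V_0+Z_1+\dots+Z_j$. The increments are independent, centred and $O(s)$, so Lindeberg's central limit theorem applies. In the expectation of a bounded Lipschitz function, we may replace a fixed number of partial sums, evaluated at one or two points, by Gaussian vectors with the same covariances. The error is $o(1)$, uniformly in the points and the indices. Moreover, if $|x-x'|\ge\sqrt w$, a tent covers both points only when $|\theta\cdot(x-x')|\le2w$. These directions have measure $O(\sqrt w)$, since $d\ge2$. The cross-covariances are therefore $o(1)$, and the partial sums at $x$ and at $x'$ are asymptotically independent, uniformly over such pairs.

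\medskip\noindent\textbf{Step 3: recognising a tent from planted labels.}
Draw $X_1',\dots,X_n'$ from $p$, independently of each other and of the marks. Given all these, draw independent labels $\tilde Y_i\sim\sigma(V_\ell(X_i'))$. Call the resulting data set $\mathcal D$.

Choose a continuous, compactly supported $\psi$ that is orthogonal to the polynomials of degree at most $d$ and satisfies $\int(\psi-\varphi)^2\le\gamma$. One obtains it by cancelling the moments of $\varphi$ with widely dilated bumps, whose $L^2$ norms tend to zero. Then $|\hat\psi(\omega)|^2\le C|\omega|^{d-1}$ for all real $\omega$. Plancherel's theorem in $b$, followed by polar coordinates, gives for bounded $F$
\[
\iint\Big|\int pF\,\psi\Big(\frac{\theta\cdot x-b}{w}\Big)dx\Big|^2db\,d\theta
=C\iint|\widehat{pF}(\omega\theta)|^2w^2|\hat\psi(w\omega)|^2d\omega\,d\theta\le Cw^{d+1}\|pF\|_2^2 .
\]

Fix $j$. For a mark $\xi$, let $\Psi_\xi$ be the scalar function defined like the $c$th coordinate of $Z_j$, with $\psi$ in place of $\varphi$. It is zero for an empty mark. Suppose $\xi$ has the law of $\xi_j$ and is independent of functions $F_1,\dots,F_M$ bounded by one. Then the last display yields
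\begin{equation}\label{eq:bessel}
\E\Big|n\int p\,\Psi_\xi F_c\Big|^2\le Cn^2s^2w^{d+1}=C\nu^2e^{-\nu}.
\end{equation}
Abbreviate $\vartheta_y(x)=\vartheta_{c,y}(t_j,V_{j-1}(x))$, and define
\[
\Lambda(\xi)=\prod_{i=1}^n\big(1+\Psi_\xi(X_i')\,\vartheta_{\tilde Y_i}(X_i')\big).
\]
The factors lie in $[1/2,3/2]$ for large $n$. Say that $\xi$ \emph{passes} if $\log\Lambda(\xi)\ge(1-3\gamma)\nu$. This event is determined by $\xi$, $\mathcal D$ and $\xi_1,\dots,\xi_{j-1}$.

\emph{An independent copy $\xi'$ of $\xi_j$ rarely passes.} Given $\xi'$ and all the marks, the mean of $\Lambda(\xi')$ is at most $\exp(n\int p\,\Psi_{\xi'}F_c)$, where $F_c=\sum_y\sigma(V_\ell)_y\vartheta_y$. By \eqref{eq:bessel}, the exponent exceeds one with probability at most $C\nu^2e^{-\nu}$. For large $\nu_0$, Markov's inequality gives
\begin{equation}\label{eq:false}
P(\xi'\text{ passes})\le C\nu^2e^{-\nu}+e^{1-(1-3\gamma)\nu}\le e^{-(1-4\gamma)\nu}.
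\end{equation}

\emph{The true mark usually passes if it is informative.} Given all the marks, $\log\Lambda(\xi_j)$ is a sum of independent terms, with total variance at most $Cns^2w=C\nu$. Put $V^\circ=V_\ell-Z_j$ and $\Psi=\Psi_{\xi_j}$. By Taylor's formula, the conditional mean is
\begin{equation}\label{eq:mean}
n\int p\,\Psi F+n\int p\,\big(\Psi Z_{j,c}F'-\tfrac12\Psi^2F''\big)+O(nws^3),
\end{equation}
where
\[
F=\sum_y\sigma(V^\circ)_y\,\vartheta_y,\qquad F'=\sum_y\partial_c\sigma(V^\circ)_y\,\vartheta_y,\qquad F''=\sum_y\sigma(V^\circ)_y\,\vartheta_y^2 .
\]
For each $c$, these three functions depend only on the other marks. The remainder in \eqref{eq:mean} is $O(s\nu)=o(\nu)$, and the first term obeys \eqref{eq:bessel}.

By Step 2, both $\E F'(x)$ and $\E F''(x)$ equal $\iota_c(t_j,x)+o(1)$, uniformly on the support of $p$. For an informative $\xi_j$ we have $g=\bar\iota$. Given such a mark, the second term of \eqref{eq:mean} therefore has mean
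\[
ns^2w\Big(2\int\psi\varphi-\int\psi^2+o(1)\Big)=\nu\Big(1-\int(\psi-\varphi)^2+o(1)\Big)\ge\nu(1-\gamma-o(1)).
\]
Its variance given $\xi_j$ is $o(\nu^2)$. Indeed, the variance is at most $C\nu^2$ times a double integral of absolute covariances of $F'$ and $F''$, against the measure $w^{-1}p(x)\,dx$ restricted to a slab of width $O(w)$. This measure has bounded mass, and gives mass $O(w^{(d-1)/2})$ to each ball of radius $\sqrt w$. At distances above $\sqrt w$, the covariances are $o(1)$ by Step 2.

We apply Chebyshev's inequality, with deviation $\gamma\nu/2$, to the sampling noise and to the first two terms of \eqref{eq:mean}. For large $\nu_0$ and $n$, uniformly in $j$, we get
\begin{equation}\label{eq:true}
P(\xi_j\text{ is informative and does not pass})\le C/\nu+Ce^{-\nu}+o(1)\le\gamma .
\end{equation}

\medskip\noindent\textbf{Step 4: the planted labels are nearly independent.}
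The data processing inequality for the event of passing gives
\[
\mi(\xi_j;\mathcal D,\xi_1,\dots,\xi_{j-1})\ge P(\xi_j\text{ passes})\log\frac1{P(\xi'\text{ passes})}-\log2 .
\]
The marks are independent, so the left sides add up to $\mi(\xi_1,\dots,\xi_\ell;\mathcal D)$. Take $\nu_0\ge1/\gamma$. Then \eqref{eq:false}, \eqref{eq:true} and the count of informative marks give
\[
\mi(\xi_1,\dots,\xi_\ell;\mathcal D)\ge(1-4\gamma)\nu\,(\Gamma m-C_1\gamma m-\gamma\ell)-\ell\log2\ge n(\Gamma-C_1\gamma).
\]
By \eqref{eq:T} and the central limit theorem, this mutual information also equals
\[
H(\tilde Y_1,\dots,\tilde Y_n\mid X_1',\dots,X_n')-n(\mathsf H'-\Gamma)+o(n).
\]
So the conditional entropy of the planted labels is at least $n(\mathsf H'-C_1\gamma)-o(n)$. Since $\E\sigma(V_\ell(x))\to\pi(x)$ on the support of $p$, we also have $\E[-\log\pi_{\tilde Y_i}(X_i')]=\mathsf H'+o(1)$. Subtracting,
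\begin{equation}\label{eq:kl}
\E\,\mathrm{KL}\Big(\mathrm{law}(\tilde Y_1,\dots,\tilde Y_n\mid X_1',\dots,X_n')\ \Big\|\ \bigotimes_i\pi(X_i')\Big)\le C_1\gamma n+o(n).
\end{equation}

\medskip\noindent\textbf{Step 5: coupling with a true sample.}
Draw the pairs $(X_i,X_i')$ from a maximal coupling of $P_X$ and $p$, independently of each other and of the marks. Given the $X_i'$, use (F5) to transform $(\tilde Y_i)$ into labels $(Y_i')$ with law $\bigotimes_i\pi(X_i')$. Then transform each $Y_i'$ independently into $Y_i$, through a maximal coupling of $\pi(X_i')$ and $\eta(X_i)$. Given all the $X_i$ and $X_i'$, the labels $(Y_i)$ have law $\bigotimes_i\eta(X_i)$. So $(X_i,Y_i)_{i\le n}$ is a true sample, and (a) holds.

By \eqref{eq:kl} and Jensen's inequality, for small $\gamma$ and large $n$ the expected fraction of indices with $(X_i,Y_i)\ne(X_i',\tilde Y_i)$ is at most $4\delta$. The expected loss of $V_\ell$ on the planted data is $\mathsf H'-\Gamma+o(1)$. On the differing indices we use the Cauchy--Schwarz inequality, the bound on $V_0$ from Step 1, and $\E|S(X_i)|^2\le MT_0$. This gives
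\[
\limsup_n\E L_n(V_0+S)\le\mathsf H'-\Gamma+C_{M,T_0}\sqrt\delta\,\log(M/\delta).
\]
As $T_0$ does not depend on $\delta$, the right side is at most $\mathsf H-\Gamma+\varepsilon/2$ for small $\delta$. By (F4), there is a bounded network $f_0$ with $\E|f_0(X)-V_0(X)|\le\varepsilon/4$. This proves (c).
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Part (i) follows from \eqref{eq:easy} and Lemma~\ref{lem:below}.

For (ii), pass to a subsequence on which $\mathcal C_n\ge c_0n$ for some $c_0>0$. Apply Lemma~\ref{lem:code} with $\Gamma=\mathsf H/2$, $\varepsilon<\min\{\Gamma/2,1/2\}$ and
\[
\nu=\max\Big\{\nu_0,\ \tfrac12\log\big(1+\min\{K/k,n\}\big)\Big\}.
\]
Then $m\le2k/c_0$. We also have $me^\nu\le CK$. If $\nu=\nu_0$, this follows from $K\ge\mathcal C_n\ge c_0n$. Otherwise $K\ge k$ and $e^\nu\le2K/k$. By (b), the norms of the $Z_j$ therefore total at most $CA$.

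Convexity gives $\mathcal L(f_0+S,y)\ge\mathcal L(f_0,y)+(\sigma(f_0)-\mathbf e_y)\cdot S$. The expected loss of $f_0$ is at least $\mathsf H$, and $S$ is centred and independent of the inputs. So (c) implies, for large $n$,
\[
\E\,\frac1n\sum_iS(X_i)_{Y_i}\ge\Gamma/2 .
\]
Form $S'$ by keeping each $Z_j$ independently with a small fixed probability $t$. Then $\E|S'(x)|^2\le Ct$. Let $f_1$ be a fixed bounded network with expected loss at most $\mathsf H+t^3$. The bound on the Hessian gives
\[
\E L_n(f_1+tS')\le\mathsf H+t^3-t^2\Gamma/2+Ct^3 .
\]
With probability tending to one, $f_1+tS'$ has at most $Ctk+O(1)$ neurons and norm at most $CtA+O(1)$. For small $t$ it then belongs to $\F(k,A)$. On the remaining event we use the zero network, whose loss is $\log M$. For small $t$, we conclude that $\liminf\E\Delta_n\ge t^2\Gamma/4>0$ along the subsequence. Since $\miin$ is bounded, this also rules out convergence to $\mi(X;Y)$ in probability.
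\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The upper bounds follow from Lemma~\ref{lem:third} and $\Delta_n\le\mathsf H$. Since $\F(k,A,B)\subset\F(k,A)$, it remains to prove that
\[
\liminf\Delta_n(\F(k,A,B))\ge\min\{\mathsf H,\kappa\lambda/3\}\quad\text{almost surely.}
\]
If the minimum is zero, this is \eqref{eq:easy}. Otherwise, take $0<\Gamma<\min\{\mathsf H,\kappa\lambda/3\}$, and take $\varepsilon$ so small that $3(\Gamma+\varepsilon)<(\kappa-\varepsilon)\lambda$. Apply Lemma~\ref{lem:code} with $\nu=(\kappa-\varepsilon)\log n$. With probability tending to one, $f_0+S$ meets the three constraints:
\begin{itemize}
\item Its width is at most $3(\Gamma+\varepsilon)n/\nu+O(1)\le k$.
\item Its norm is at most $Cn^{(d+3+3\kappa-3\varepsilon)/(2d)}=o(A)$, because $d+3+3\kappa\le2d\alpha$ when $\kappa>0$.
\item Its supremum over $\Omega$ is $o(\log n)$. Indeed, by (a) and Bernstein's inequality, $P(|S(x)|>t\log n)$ decays faster than any power of $n$, for each $t>0$ and uniformly in $x$. The Lipschitz constant of $S$ is polynomial in $n$, so a union bound over a polynomial net of $\Omega$ suffices.
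\end{itemize}
Using the zero network on the remaining event, we obtain $\liminf\E\Delta_n\ge\Gamma-\varepsilon$ from (c).

Changing one observation changes $\Delta_n(\F(k,A,B))$ by at most $(\log M+2B)/n=n^{-1+o(1)}$. By McDiarmid's inequality and the Borel--Cantelli lemma, $\Delta_n-\E\Delta_n\to0$ almost surely. Let $\varepsilon\to0$, and then let $\Gamma$ increase to $\min\{\mathsf H,\kappa\lambda/3\}$.
\end{proof}

\end{document}
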